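# Bounding Log-Normalizer Bias with One Integral

Claude

*Autonomous unpublished manuscript*

## Abstract

Importance sampling gives an unbiased estimate of a normalizing constant, but a biased estimate of its logarithm. Wenliang, Sutherland, Strathmann and Gretton bounded this bias by a variance term plus an exponentially small one. Their proof, however, relies on a general lemma about Taylor remainders and on a binomial large-deviation theorem. We give a short proof that needs neither: it makes one substitution in an integral and counts subsets. Under the same hypotheses it halves the exponential term, and no smaller absolute constant is possible. The same integral proves their companion convexity result without differentiation.

## 1 Introduction

Comparing density models by likelihood requires their normalizing constants. For flexible classes such as the *deep kernel exponential family* (Wenliang et al., 2019), these must be estimated by sampling. The logarithm of an unbiased estimate is too small on average, so the reported likelihoods flatter the model.

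Wenliang et al. quantify this effect in their Proposition 1. It is the one result formally stated in the body of their paper, and we take it as their main theorem. Their proof splits the range of the estimate at a threshold. Above the threshold, it uses a monotonicity lemma of Liao & Berg (2019). Below it, an auxiliary lemma reduces the problem to a theorem of Arratia & Gordon (1989). A separate second-derivative calculation then supports estimating the bound from samples.

In this work, we keep the threshold and dispense with both imported results and the final calculation. Writing the remainder of the logarithm as an integral over $[0,1]$ puts its argument in a denominator, where the required monotonicity and convexity can be read off. The exponential term is a number of subsets multiplied by a bound on the probability of each. Both devices are classical (Section 3.2); our contribution is the shorter proof they give, and its better constant.

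## 2 Background

**Importance sampling.** Let $\tilde p$ be an unnormalized density with integral $Z\in(0,\infty)$, and let $q_0$ be a probability density that is positive wherever $\tilde p$ is. For independent $y_1,\dots,y_U\sim q_0$, set

$$
r_u:=\frac{\tilde p(y_u)}{q_0(y_u)},\qquad \hat Z:=\frac1U\sum_{u=1}^U r_u .
$$

We use only that the weights $r_u$ are i.i.d. with mean $Z$. In particular, $\mathbb E\hat Z=Z$ and $\mathbb E(\hat Z-Z)^2=\operatorname{Var}[r_u]/U$.

**Bias of the logarithm.** For $x,z>0$, write

$$
\psi(x,z):=\log\frac zx+\frac xz-1\;\ge\;0 .
$$

Because $\hat Z/Z-1$ has mean zero, the bias is

$$
\log Z-\mathbb E\log\hat Z=\mathbb E\,\psi(\hat Z,Z). \tag{1}
$$

## 3 Bounding the Bias

The function $\psi(\cdot,Z)$ is roughly quadratic near $Z$ but unbounded near $0$, so the variance alone cannot control (1). It is enough to know in addition a floor $a$ for the weights, and a level $s$ that each weight is more likely than not to exceed.

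**Proposition 1.** *Let $r_u\ge a$ almost surely and $\Pr(r_u\le s)\le\rho<\frac12$. With $t:=(s+a)/2$ and $P:=\max(\psi(a,Z),\psi(t,Z))$, we have for every $U\ge1$*

$$
\log Z-\mathbb E\log\hat Z\;\le\;\frac{\psi(t,Z)}{(Z-t)^2}\,\frac{\operatorname{Var}[r_u]}{U}+\frac P2\,\bigl(4\rho(1-\rho)\bigr)^{U/2}. \tag{2}
$$

Appendix A contains the whole proof. The bound of Wenliang et al. has $P$ in place of $P/2$, and follows since $P\ge0$. The factor $\frac12$ cannot be lowered (Proposition 2, Appendix B).

As in the original statement, $a$ and $t$ are understood to be positive, so that $P$ is defined. We do not assume $a<s$. The denominator in (2) never vanishes: if $s<a$ then $Z\ge a>t$, while if $s\ge a$ then $Z>pa+(1-p)s\ge t$, where $p:=\Pr(r_u\le s)<\frac12$.

### 3.1 Estimating the Bound

In practice the first term of (2) is evaluated by substituting independent unbiased estimates of $Z$ and $\operatorname{Var}[r_u]$. Wenliang et al. (Proposition 6) show that its coefficient is strictly convex in $Z$, so that this substitution errs upwards on average. They compute a second derivative, treat its removable singularity, and find its sign by differentiating an auxiliary function. Proposition 3 (Appendix C) obtains the same conclusion directly from the integral used for Proposition 1.

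### 3.2 Previous Approaches to the Bias

The closest work is Appendix D of Wenliang et al. (2019), the only earlier proof of their bound that we know. From it we take the identity (1), the split at $t$, and the observation that a small average forces many small weights. The first of its imported results (Liao & Berg, 2019, Lemma 1) is proved by differentiating a remainder quotient and comparing an integral with a trapezoid. The second (Arratia & Gordon, 1989, Theorem 1) is the relative-entropy form of the Chernoff bound. Our argument involves no derivative of a quotient, exponential moment, or relative entropy.

Our integral is a form of Taylor's remainder for the logarithm. Domke & Sheldon (2018) use an integral remainder to study the same bias, and Nishiyama & Sason (2020) develop a related integral connecting relative entropy to the $\chi^2$-divergence. The resulting quadratic bound on the logarithm is also known in martingale concentration (Fan et al., 2015, proof of Lemma 4.1). The subset count is the textbook argument for reducing the error of a randomized algorithm by majority vote (Sipser, 2013, Section 10.2).

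Other analyses reach different conclusions. Maddison et al. (2017) and Domke & Sheldon (2018) identify the leading term $\operatorname{Var}[r_u]/(2Z^2U)$ under further moment conditions, but their results are asymptotic. Huang & Courville (2019) give a finite-sample bound in terms of standard deviations, which decays no faster than $U^{-1/2}$.

## 4 Discussion

The bias bound of Wenliang et al. follows from elementary integration and counting. Assigning the boundary case $\hat Z=t$ to the variance term means that only strict majorities need counting, which gives the factor $\frac12$ and covers $s\le a$ at no extra cost. At the sample sizes used to evaluate deep kernel exponential families the exponential term is already negligible, so the main gain is in the proof rather than in reported likelihoods.

---

# Supplementary material

## A Proof of the bias bound

**Proposition 1** (restated). *Let $r_u\ge a$ almost surely and $\Pr(r_u\le s)\le\rho<\frac12$. With $t:=(s+a)/2$ and $P:=\max(\psi(a,Z),\psi(t,Z))$, we have for every $U\ge1$*

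$$
\log Z-\mathbb E\log\hat Z\;\le\;\frac{\psi(t,Z)}{(Z-t)^2}\,\frac{\operatorname{Var}[r_u]}{U}+\frac P2\,\bigl(4\rho(1-\rho)\bigr)^{U/2}.
$$

*Proof.* For $x>0$, the substitution $y=(1-v)Z+vx$ gives

$$
\psi(x,Z)=\int_Z^x\frac{y-Z}{Zy}\,\mathrm dy=(x-Z)^2\int_0^1\frac{v\,\mathrm dv}{Z\,\bigl((1-v)Z+vx\bigr)}. \tag{3}
$$

By the first integral, $\psi(\cdot,Z)$ falls until $Z$ and then rises, so it is at most $P$ for $a\le x<t$. The second integral has $x$ only in its denominator, so for $x\ge t$ it is at most its value at $t$, namely $\psi(t,Z)/(Z-t)^2$. Since $\hat Z\ge a$, equation (1) yields

$$
\log Z-\mathbb E\log\hat Z\;\le\;\frac{\psi(t,Z)}{(Z-t)^2}\,\frac{\operatorname{Var}[r_u]}{U}+P\,\Pr(\hat Z<t).
$$

Let $S:=\{u:r_u\le s\}$ and $p:=\Pr(r_u\le s)$. If $\hat Z<t$, then $a<t<s$, and $t>\hat Z\ge s-(s-a)|S|/U$ forces $|S|>U/2$. At most $2^{U-1}$ subsets of $\{1,\dots,U\}$ are this large, as a set and its complement cannot both be. Since $p\le\rho<\frac12$, the probability that $S$ equals a given set of size $k>U/2$ is

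$$
p^k(1-p)^{U-k}\le\bigl(p(1-p)\bigr)^{U/2}\le\bigl(\rho(1-\rho)\bigr)^{U/2}.
$$

Hence $\Pr(\hat Z<t)\le2^{U-1}(\rho(1-\rho))^{U/2}=\frac12(4\rho(1-\rho))^{U/2}$. $\square$

## B The constant cannot be lowered

**Proposition 2.** *If Proposition 1 remains true with $CP$ in place of $P/2$, for an absolute constant $C$, then $C\ge\frac12$.*

*Proof.* Fix $\rho\in(0,\frac12)$, and take $U=1$, $s=1$ and $a\in(0,1)$. Let $r_1$ equal $a$ with probability $\rho$, and $2$ otherwise. As $a\to0$, we have $Z\to2(1-\rho)>1$ and $t\to\frac12$, so the variance term stays bounded. Meanwhile

$$
\log Z-\mathbb E\log\hat Z=\rho\log\tfrac1a+O(1),\qquad P=\log\tfrac1a+O(1).
$$

Dividing the assumed bound by $\log\frac1a$ and passing to the limit gives $\rho\le C\sqrt{4\rho(1-\rho)}$. Now let $\rho\to\frac12$. $\square$

## C The coefficient is convex

**Proposition 3** (Wenliang et al., 2019, Proposition 6). *For $t>0$, let $\chi_t(z):=\psi(t,z)/(z-t)^2$, extended by continuity to $z=t$. Then $\chi_t$ is strictly convex on $(0,\infty)$. Consequently $\mathbb E\chi_t(\hat Z)\ge\chi_t(Z)$, and the inequality is strict unless $\hat Z=Z$ almost surely.*

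*Proof.* By (3),

$$
\chi_t(z)=\int_0^1 v\,\exp\Bigl(-\log z-\log\bigl((1-v)z+vt\bigr)\Bigr)\,\mathrm dv .
$$

The exponent is strictly convex in $z$. So is the integrand for each $v\in(0,1]$, and therefore so is the integral. Jensen's inequality gives the last assertion. $\square$
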